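# SHARP TRUNCATION LEVELS FOR DISCOUNTED MARKOV CONTROL PROCESSES WITH AN ESTIMATED DISTURBANCE DENSITY

Claude

*Autonomous unpublished manuscript*

A discounted control problem with nonnegative unbounded costs and an unknown disturbance density on $\Re^k$ can be approximated by estimating the density from $t$ observations and truncating the cost and the horizon at a deterministic level $n_t$. We determine how fast $n_t$ may grow if one density estimator, chosen without reference to the model, is to give consistent values in all models satisfying the usual drift, continuity and compactness conditions. For bounded densities in the Nikol'skii space $B^s_{p,\infty}$, the condition $n_t=o(t^{sp/k})$ is necessary and sufficient when $sp\le k$, and no truncation is needed when $sp>k$. Among classes of densities lying in $\bigcup_{q>1}L_q$, we also characterize those for which the truncation can be dropped.

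*Keywords:* Markov control processes, unbounded costs, cost truncation, one-sided density estimation

*AMS Subject Classification:* 93E10, 90C40, 62G07

## 1. INTRODUCTION

When the disturbance law of a controlled system is unknown, the simplest remedy is to estimate it and treat the estimate as exact. For bounded discounted costs, consistency of the estimate in $L_1$ justifies this. For unbounded costs it does not, because a little misplaced probability can make every policy look infinitely expensive.

Minjárez-Sosa [13] overcame this by truncation, for systems

$$x_{i+1}=F(x_i,a_i,\xi_i),\qquad i=0,1,\ldots,\tag{1}$$

driven by observable i.i.d. vectors $\xi_i\in\Re^k$ with unknown density $\rho$. After $t$ observations his scheme performs $n_t$ steps of value iteration with an estimate $\rho_t$, cutting the cost at level $n$ in the $n$th step. He proved convergence to the optimal cost provided that

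$$E\|\rho_t-\rho\|_1=O(t^{-\gamma}),\qquad n_t=[t^\nu],\qquad 0<\nu<\gamma/3.\tag{2}$$

Neither $\rho_t$ nor $n_t$ depends on the dynamics or the cost, so one estimate serves all control problems driven by the same disturbances.

We ask *how much truncation this universality requires*. For densities of smoothness $s$, the usual rate $\gamma=s/(2s+k)$ in (2) keeps $\nu$ below $1/6$. We show that the true limit is not set by the $L_1$ rate. For bounded densities with smoothness $s$ in $L_p$, and the best choice of estimator, the levels that work are exactly

$$n_t=o(t^{sp/k})\quad\text{if } sp\le k,\qquad\qquad\text{all levels, including } n_t\equiv\infty,\quad\text{if } sp>k.$$

In particular, the critical exponent jumps from $1$ to $\infty$ at $sp=k$. The reason is that truncation has to compensate only for probability placed where the true density is appreciably smaller. Some of this is unavoidable. Holes in $\rho$ of volume about $1/t$ cannot be located from $t$ observations, and when $sp\le k$ their total volume can be of order $t^{-sp/k}$.

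We then study the scheme without truncation. We prove that if it gives finite values in all models, with probability tending to one, then it is consistent in all models. We also give an analytic criterion for a class of densities to admit such a scheme. The criterion is always sufficient, and it is necessary when each density lies in some $L_q$, $q>1$.

As in [13], levels are deterministic and estimators are densities computed without reference to the model. Our negative results do not cover procedures tailored to a given model.

The earlier papers [8, 11] treat unbounded costs in that other way, by projecting the estimate onto a set of densities determined by the model, under additional restrictions on $\rho$. Later results on estimated disturbance laws assume bounded costs [12, 18] or compact models [4]. The weighted-norm bounds of [3] allow unbounded costs, but assume stability of the approximate model, which is precisely what estimation may destroy. We know of no earlier necessary condition on the truncation level. The statistical ideas we use are credited in Remark 4.7.

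Sections 2 and 3 describe the models and the assumptions. The results are stated in Section 4 and proved in Section 5. Section 6 discusses a storage system.

## 2. MARKOV CONTROL MODELS

**Notation.** Measurability is understood in the Borel sense. A *density* is a probability density on $\Re^k$. For a density $\mu$ we write $\mu(B)=\int_B\mu$, and $|B|$ is the Lebesgue measure of $B$. The *dyadic cubes of level* $l\ge0$ are the sets $2^{-l}(z+[0,1)^k)$, $z\in\mathbb Z^k$. The letter $C$ denotes constants that may change from line to line, and $\infty\cdot0=0$. Probabilities and expectations of extrema over policies are understood as outer ones.

**Control model.** A model $\mathcal M=(X,A,\{A(x)\},F,c,\alpha)$ consists of

- Borel spaces $X$ and $A$ of states and actions;
- nonempty sets $A(x)\subset A$ with Borel graph $\mathbb K$;
- a measurable map $F:X\times A\times\Re^k\to X$, which defines the dynamics (1);
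- a measurable cost $c:\mathbb K\to[0,\infty)$ and a discount factor $\alpha\in(0,1)$.

We keep the disturbance density separate from $\mathcal M$, since both will vary.

**Control policies.** A policy $\pi\in\Pi$ chooses $a_i\in A(x_i)$ as a measurable function of the history $(x_0,a_0,\xi_0,\ldots,\xi_{i-1},x_i)$. Given $\pi$ and $x_0=x$, the cost $c(x_i,a_i)$ is thus a measurable function of $(\xi_0,\ldots,\xi_{i-1})$. We write $E_x^{\pi,\mu}$ for the expectation when the disturbances are i.i.d. with density $\mu$.

## 3. DISCOUNTED OPTIMALITY CRITERION

Under the true density $\rho$, the cost of a policy and the value function are

$$V(\pi,x):=E_x^{\pi,\rho}\sum_{i=0}^\infty\alpha^ic(x_i,a_i),\qquad V^*(x):=\inf_{\pi\in\Pi}V(\pi,x).$$

We use the hypotheses of [13], and call $\mathcal M$ *$\rho$-regular* when they hold.

**Assumption 3.1.** (a) There are a measurable $W:X\to[1,\infty)$ and positive constants $\bar c,\beta$ with $\alpha\beta<1$ such that, on $\mathbb K$,

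$$c(x,a)\le\bar cW(x),\qquad\int W(F(x,a,u))\rho(u)\,du\le\beta W(x).$$

(b) Each $A(x)$ is compact, and $c(x,\cdot)$ is continuous on it.

(c) The map $a\mapsto\int v(F(x,a,u))\rho(u)\,du$ is continuous on each $A(x)$, both for bounded measurable $v$ and for $v=W$.

Under these conditions $V^*$ is measurable, is bounded by a multiple of $W$, and solves the optimality equation [10, Section 8.3]. Nothing is assumed about densities other than $\rho$. We need the following standard consequences.

**Lemma 3.2.** If $\mathcal M$ is $\rho$-regular, then for all $x\in X$ and $i\ge0$,

$$\sup_\pi E_x^{\pi,\rho}c(x_i,a_i)\le\bar c\beta^iW(x),\qquad\lim_{K\to\infty}\sup_\pi E_x^{\pi,\rho}\big(c(x_i,a_i)-K\big)^+=0.$$

*Proof.* The first bound follows by iterating (a). Let $v$ be measurable with $0\le v\le CW$. By (c) and monotone convergence, $a\mapsto\int v(F(x,a,u))\rho(u)\,du$ is lower semicontinuous. The same holds for $CW-v$, so the map is continuous. Its maximum $Tv(x)$ over $A(x)$ is measurable by the measurable selection theorem [10, Section 8.3], and $Tv\le C\beta W$.

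If such functions $v_K$ decrease to $0$ pointwise, then so do the $Tv_K$, by dominated convergence and Dini's theorem. Take $v_K=(\bar cW-K)^+$. The second supremum is at most $T^iv_K(x)$, which tends to $0$. $\square$

## 4. APPROXIMATION AND ESTIMATION

For a density $\mu$ and $n\in\mathbb N\cup\{\infty\}$, put

$$V_n^\mu(\pi,x):=E_x^{\pi,\mu}\sum_{0\le i<n}\alpha^i\min\{c(x_i,a_i),\,n-i\},\qquad V_n^\mu(x):=\inf_\pi V_n^\mu(\pi,x).$$

For finite $n$ this is the scheme of [13], which is based on the bounded-cost approximations of [9]. Indeed, whenever measurable minimizers exist, backward induction gives $V_0^\mu=0$ and

$$V_n^\mu(x)=\min_{a\in A(x)}\Big\{\min\{c(x,a),n\}+\alpha\int V_{n-1}^\mu(F(x,a,u))\mu(u)\,du\Big\}.\tag{3}$$

For $n=\infty$ it is the original problem with $\mu$ in place of $\rho$.

An *estimator* is a sequence of jointly measurable functions $\rho_t(u)=\rho_t(u;\xi_0,\ldots,\xi_{t-1})$ that are densities in $u$. A *sequence of levels* is a deterministic sequence $n_t\in\mathbb N\cup\{\infty\}$ with $n_t\to\infty$.

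**Definition 4.1.** A sequence of levels is *admissible* for a class $\mathcal D$ of densities if there is an estimator such that $V_{n_t}^{\rho_t}(x)\to V^*(x)$ in probability for every $\rho\in\mathcal D$, every $\rho$-regular model and every state $x$.

Let $s>0$, $1\le p<\infty$, $r=[s]+1$ and $\Delta_hf=f(\cdot+h)-f$. We denote by $\mathcal N_p^s$ the class of bounded densities with

$$\sup_{h\ne0}|h|^{-s}\|\Delta_h^r\rho\|_p<\infty.$$

These are the bounded densities in $B^s_{p,\infty}(\Re^k)$. No bound on the norm and no tail condition is imposed.

**Theorem 4.2.**

a) If $sp\le k$, a sequence of levels is admissible for $\mathcal N_p^s$ if and only if $n_t=o(t^{sp/k})$.

b) If $sp>k$, every sequence of levels, including $n_t\equiv\infty$, is admissible for $\mathcal N_p^s$.

c) No sequence of levels is admissible for the class of all bounded densities with compact support.

The positive statements are attained by an explicit estimator. Let $\hat\rho_{t,l}$ be the histogram of $\xi_0,\ldots,\xi_{t-1}$ on the dyadic cubes of level $l$. Given thresholds $\tau_t\in(0,1]$, set $\Lambda_t:=\{l:\tau_t^{-1}\le2^{kl}\le t\tau_t^4\}$ and

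$$\underline\rho_t:=\min\Big\{\tau_t^{-1},\ \min_{l\in\Lambda_t}(\hat\rho_{t,l}-2\tau_t)^+\Big\},\qquad Z_t:=\int\underline\rho_t,\qquad\rho_t:=\underline\rho_t/Z_t.\tag{4}$$

If $\Lambda_t=\emptyset$ or $Z_t=0$, let $\rho_t$ be any fixed density. This estimator controls the error of all policies at once, that is, the quantity

$$e_n(\mu,x):=\sup_{\pi\in\Pi}|V_n^\mu(\pi,x)-V(\pi,x)|.$$

**Theorem 4.3.** Let $\rho\in\mathcal N_p^s$, let $\{n_t\}$ be a sequence of levels, and let $\rho_t$ be given by (4).

a) Suppose that $sp\le k$ and $n_t=o(t^{sp/k})$, and take $\tau_t=1/\log(t^{sp/k}/n_t)$ for large $t$. Then $E\,e_{n_t}(\rho_t,x)\to0$ for every $\rho$-regular model and every $x$.

b) Take $\tau_t=1/\log t$ for large $t$. Suppose that $sp>k$, or that $n_t=O(t^\nu)$ for some $\nu<sp/k$. Then, on a single event of probability one, $e_{n_t}(\rho_t,x)\to0$ for every $\rho$-regular model and every $x$.

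The estimator in b) does not depend on $s$ or $p$.

**Remark 4.4.** Clearly $|V_n^\mu(x)-V^*(x)|\le e_n(\mu,x)$. If $\hat\pi$ minimizes $V_n^\mu(\cdot,x)$ up to $\eta$ and has first action $\hat a$, then

$$V^*(x)\le c(x,\hat a)+\alpha\int V^*(F(x,\hat a,u))\rho(u)\,du\le V(\hat\pi,x)\le V^*(x)+2e_n(\mu,x)+\eta.$$

So Theorem 4.3 also yields asymptotically optimal policies. In case b), almost surely, every accumulation point of minimizers in (3), with $\mu=\rho_t$ and $n=n_t$, attains the minimum in the true optimality equation. Hence their limit in the sense of Schäl [14], which is the policy considered in [13], is optimal.

To treat general classes without truncation, define

$$\kappa(\mu,\rho):=\inf\{y\ge1:\mu\le y\rho\ \text{a.e.}\}\in[1,\infty].$$

Weak convergence of densities will mean weak convergence of the corresponding probability measures.

**Theorem 4.5.** For a class $\mathcal D$ of densities, consider the following statements.

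(i) The sequence $n_t\equiv\infty$ is admissible for $\mathcal D$.

(ii) Some estimator satisfies $P(V_\infty^{\rho_t}(x)<\infty)\to1$ for every $\rho\in\mathcal D$, every $\rho$-regular model and every $x$.

(iii) Some estimator satisfies $\kappa(\rho_t,\rho)\to1$ in probability for every $\rho\in\mathcal D$.

(iv) For every $\varepsilon\in(0,1)$, the class $\mathcal D$ is a countable union of sets $\mathcal C$ such that

$$f_j\in\mathcal C,\quad f_j\to\rho\in\mathcal D\ \text{weakly}\quad\Longrightarrow\quad\liminf_jf_j\ge(1-\varepsilon)\rho\ \text{a.e.}\tag{5}$$

Then (i), (ii) and (iii) are equivalent, and are satisfied by the same estimators. Statement (iv) implies (i) and (iii) with almost sure convergence. If each member of $\mathcal D$ belongs to $L_q$ for some $q>1$, all four statements are equivalent.

**Corollary 4.6.** The sequence $n_t\equiv\infty$ is admissible for each of the following classes:

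a) the quasi-concave densities on $\Re^k$, which include the log-concave ones;

b) the densities that are continuous and strictly positive on $[0,1]^k$ and vanish elsewhere.

**Remark 4.7.** The proofs rest on the one-sided error

$$D_\varepsilon(\mu,\rho):=\int\big(\mu-(1+\varepsilon)\rho\big)^+,$$

known as the hockey-stick divergence. Its minimax theory on finite alphabets is studied in [16]. The quantity $\log\kappa$ is the Rényi divergence of order $\infty$, and consistency in the weaker reversed information divergence is studied in [1]. Combining bounds over many scales, as in (4), is familiar from confidence bands [7]. Our lower bound adapts the random perturbation method used for lower bounds in [6]. The form of (iv) and the $L_q$ hypothesis are inspired by Dembo and Peres [5]. The model in Lemma 5.4 is built from a betting supermartingale in the sense of Ville [17].

## 5. PROOFS

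### 5.1. A comparison inequality

**Lemma 5.1.** Let $\mathcal M$ be $\rho$-regular, $x\in X$ and $\eta>0$. There are $\varepsilon>0$ and $N<\infty$ such that, for every density $\mu$ and all $N\le n\le\infty$,

$$e_n(\mu,x)\le\eta+\frac{\alpha}{(1-\alpha)^2}\,n\,D_\varepsilon(\mu,\rho).\tag{6}$$

*Proof.* Write $D=D_\varepsilon(\mu,\rho)$ and $C_\alpha=\sum_ii\alpha^i=\alpha/(1-\alpha)^2$.

The function $\mu'=\min\{\mu,(1+\varepsilon)\rho\}$ has integral $1-D$. Therefore $\mu^{\otimes i}-\mu'^{\otimes i}$ is nonnegative with integral at most $iD$, while $\mu'^{\otimes i}\le(1+\varepsilon)^i\rho^{\otimes i}$. By Lemma 3.2, for every $\pi$,

$$V_n^\mu(\pi,x)-V(\pi,x)\le\bar cW(x)\sum_i\big((1+\varepsilon)^i-1\big)(\alpha\beta)^i+C_\alpha nD.$$

The first term is at most $\eta$ for small $\varepsilon$.

For the other direction, Lemma 3.2 provides integers $I$ and $K$ such that, for every $\pi$,

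$$V(\pi,x)\le\frac\eta2+\sum_{i\le I}\alpha^iE_x^{\pi,\rho}\min\{c(x_i,a_i),K\}.$$

The total variation distance $\int(\mu-\rho)^+$ is at most $\varepsilon+D$. Replacing $\rho$ by $\mu$ thus changes the $i$th expectation by at most $Ki(\varepsilon+D)$. For $n\ge N:=I+K+1$ we obtain

$$V(\pi,x)-V_n^\mu(\pi,x)\le\eta/2+C_\alpha K(\varepsilon+D).$$

This gives (6) once $C_\alpha K\varepsilon\le\eta/2$. $\square$

Since $D_\varepsilon(\mu,\rho)\le\|\mu-\rho\|_1$, the lemma already allows $\nu<\gamma$ in (2). To go further we use the fact that $D_\varepsilon$ can be much smaller than the $L_1$ error.

### 5.2. Proof of Theorem 4.3

Put $\sigma=sp$ and $b=\|\rho\|_\infty$. In both parts, $\tau=\tau_t$ tends to $0$ and satisfies $\tau\ge1/\log t$ for large $t$. We take $t$ large throughout. Then $\Lambda_t=\{l_0,\ldots,L\}$ is nonempty, $l_0\to\infty$, and

$$2^{kl_0}\le2^k/\tau,\qquad2^{-k}t\tau^4<2^{kL}\le t\tau^4.\tag{7}$$

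Let $\bar\rho_l(u)$ be the average of $\rho$ on the dyadic cube of level $l$ containing $u$, and let $B_l:=\{|\bar\rho_l-\rho|>\tau\}$.

*Step 1: the size of $B_l$.* We use two standard facts [15, Sections 2.5.12 and 2.7.1]. First, the space $B^s_{p,\infty}$ may be defined by differences of any integer order greater than $s$. Second, for $sp>k$ its elements have uniformly Hölder continuous versions.

Fix $q>\max\{p,\sigma\}$. Then

$$\|\Delta_h^r\rho\|_q^q\le(2^rb)^{q-p}\|\Delta_h^r\rho\|_p^p\le C|h|^\sigma,$$

so $\rho\in B^{\sigma/q}_{q,\infty}$. As $\sigma/q<1$, the first fact gives $\|\Delta_h\rho\|_q^q\le C|h|^\sigma$. By Jensen's inequality,

$$\|\bar\rho_l-\rho\|_q^q\le2^{kl}\int_{[-2^{-l},2^{-l}]^k}\|\Delta_h\rho\|_q^q\,dh\le C2^{-l\sigma}.$$

Hence

$$|B_l|\le C\tau^{-q}2^{-l\sigma}.\tag{8}$$

*Step 2: the normalizing constant.* The inequalities of Chebyshev and Bernstein [2], applied to the binomial cell counts, give

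$$P\big(|\hat\rho_{t,l}(u)-\bar\rho_l(u)|>\tau\big)\le\frac{2^{kl}\bar\rho_l(u)}{t\tau^2},\tag{9}$$

$$P\big(\hat\rho_{t,l}(u)-\bar\rho_l(u)>\tau\big)\le\exp(-c_1t\tau^22^{-kl}),\qquad c_1:=\frac1{2b+1}.\tag{10}$$

By (7), the sum of the bounds (9) over $l\in\Lambda_t$ is at most $2b\tau^2$. Also $\bar\rho_l\to\rho$ a.e. as $l\to\infty$. Thus $\underline\rho_t(u)\to\rho(u)$ in probability for almost every $u$, and Fatou's lemma gives $\liminf EZ_t\ge1$.

Changing one observation changes each histogram by at most $2/t$ in $L_1$, and so changes $Z_t$ by at most $C(\log t)/t$. By the bounded differences inequality [2], for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $t$,

$$P\big(Z_t<(1+\varepsilon)^{-1}\big)\le\exp(-c_\varepsilon t/\log^2t).\tag{11}$$

Outside this event we have $\rho_t\le(1+\varepsilon)\underline\rho_t$. Since $\underline\rho_t\le1/\tau$, it follows that

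$$D_\varepsilon(\rho_t,\rho)\le\frac{1+\varepsilon}{\tau}\,\big|\{\underline\rho_t>\rho\}\big|+\mathbf 1\{Z_t<(1+\varepsilon)^{-1}\}.\tag{12}$$

*Step 3: proof of a).* If $l\in\Lambda_t$, $u\notin B_l$ and $\underline\rho_t(u)>\rho(u)$, then

$$\hat\rho_{t,l}(u)>\rho(u)+2\tau\ge\bar\rho_l(u)+\tau.\tag{13}$$

The sets $B_{l_0}^c$, $B_{l-1}\setminus B_l$ for $l_0<l\le L$, and $B_L$ cover $\Re^k$. We apply (9) at level $l_0$ on $B_{l_0}^c$, and (10) at level $l$ on $B_{l-1}\setminus B_l$. Since $t\tau^22^{-kl}\ge2^{k(L-l)}$, (7) and (8) give

$$\begin{aligned}
E\big|\{\underline\rho_t>\rho\}\big|&\le\frac{2^{kl_0}}{t\tau^2}+\sum_{l_0<l\le L}|B_{l-1}|\,e^{-c_12^{k(L-l)}}+|B_L|\\
&\le\frac{2^k}{t\tau^3}+C\tau^{-q}2^{-L\sigma}\Big(1+\sum_{j\ge0}2^{(j+1)\sigma}e^{-c_12^{kj}}\Big)\\
&\le C\tau^{-q-4}\,t^{-\sigma/k}.
\end{aligned}$$

The last step uses $\sigma\le k$. Put $\omega_t=t^{\sigma/k}/n_t$, so that $\omega_t\to\infty$ and $\tau=1/\log\omega_t$. By (11) and (12),

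$$n_t\,ED_\varepsilon(\rho_t,\rho)\le C\frac{(\log\omega_t)^{q+5}}{\omega_t}+t\,e^{-c_\varepsilon t/\log^2t}\to0$$

for every $\varepsilon>0$. Lemma 5.1 now proves a).

*Step 4: proof of b).* Let $Q$ be a dyadic cube of level $L$. By (7), $t\tau|Q|\ge2$. If $\hat\rho_{t,L}>\bar\rho_L+\tau$ on $Q$, then some observation lies in $Q$, and more than $t\rho(Q)+t\tau|Q|/2$ of the others do too. By independence and (10) with $\tau/2$ in place of $\tau$, this has probability at most $t\rho(Q)\exp(-c_1\tau^{-2}/4)$.

Summing over $Q$ gives $t\exp(-c_1\log^2t/4)$, which is summable in $t$. By (13) and the Borel–Cantelli lemma, almost surely $\{\underline\rho_t>\rho\}\subset B_L$ for large $t$. Together with (11) and (12), this shows that almost surely, for every $\varepsilon>0$ and all large $t$,

$$D_\varepsilon(\rho_t,\rho)\le(1+\varepsilon)|B_L|\log t.$$

If $\sigma\le k$, the right side is $O(t^{-\sigma/k}\log^{q+5}t)=o(1/n_t)$. If $\sigma>k$, Hölder continuity bounds $\|\bar\rho_L-\rho\|_\infty$ by a negative power of $t$, so $|B_L|=0$ for large $t$. In either case $n_tD_\varepsilon(\rho_t,\rho)\to0$ for all $\varepsilon>0$, on an event that does not depend on the model. Lemma 5.1 completes the proof. $\square$

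### 5.3. Proof of Theorem 4.2

Theorem 4.3 gives part b) and the sufficiency in part a). For the rest we need two lemmas. The first shows that an estimator as in Definition 4.1 must be consistent in $L_1$.

**Lemma 5.2.** For every density $\rho$ there are a $\rho$-regular model and a state $x$ such that

$$V^*(x)-V_n^\mu(x)=\tfrac\alpha2\|\mu-\rho\|_1$$

for all densities $\mu$ and all $2\le n\le\infty$.

*Proof.* Enumerate the finite unions of dyadic cubes as $G_1,G_2,\ldots$. In every state use the compact action set

$$A=\big([0,1]\times\{0\}\big)\cup\{(\rho(G_j),1/j):j\ge1\}.$$

For $a=(\rho(G_j),1/j)$ let $G_a=G_j$. For $a=(y,0)$ let $G_a=\{u:\Phi(u_1)\le y\}$, where $\Phi$ is the continuous distribution function of the first coordinate under $\rho$. In both cases $\rho(G_a)$ is the first coordinate of $a$, so it is continuous in $a$.

Take $X=\{0,1,2\}$, $F(2,a,u)=\mathbf 1_{G_a}(u)$, and $F=0$ in states $0$ and $1$. Let $c(0,a)=0$, $c(1,a)=1$ and $c(2,a)=\alpha(1-\rho(G_a))$. The model is $\rho$-regular with $W\equiv1$ and $\beta=1$. We have $V^*(2)=\alpha$ and

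$$V_n^\mu(2)=\alpha\inf_a\big(1-\rho(G_a)+\mu(G_a)\big)=\alpha\big(1-\tfrac12\|\mu-\rho\|_1\big).\qquad\square$$

The second lemma shows that an $L_1$-consistent estimator must put mass on sets where the true density vanishes.

**Lemma 5.3.** Let $\{\rho_t\}$ be an estimator, let $1\le m_t\le t$ with $m_t\to\infty$, and let $\mathcal T\subset\mathbb N$ be infinite. There are a constant $c_0>0$, a bounded density $\rho$ with compact support, times $t_1<t_2<\cdots$ in $\mathcal T$, and disjoint Borel sets $H_j$ on which $\rho=0$, such that, under $\rho$ and for all large $j$,

$$P\Big(\|\rho_{t_j}-\rho\|_1>\frac{c_0}{64}\quad\text{or}\quad\rho_{t_j}(H_j)\ge\frac{c_0}{4m_{t_j}}\Big)\ge\frac12.\tag{14}$$

If $\inf_{t\in\mathcal T}m_tt^{-sp/k}>0$, then $\rho\in\mathcal N_p^s$.

*Proof.* Fix a smooth density $f_0$ with compact support that equals $1/2$ on $[0,1)^k$. Fix a smooth function $\psi$ supported in $(0,1)^k$ with $|\psi|\le1$, $\int\psi=0$, and $\psi=-1$ on a cube $H$ of volume $c_0>0$. For a dyadic cube $Q=z+w[0,1)^k$ put $\psi_Q(u)=\psi((u-z)/w)$ and $H_Q=z+wH$. For a family $S$ of cubes put $H(S)=\bigcup_{Q\in S}H_Q$.

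Starting from $t_0=w_0=1$, we construct times $t_j$ and finite families $S_j$ of dyadic cubes of side $w_j$ in $[0,1)^k$. All these cubes will be disjoint, and the total volume $v_j$ of $S_j$ will satisfy

$$v_j\le20/m_{t_j}\le2^{-j-1}/t_{j-1}.\tag{15}$$

We set $\varphi_j=\frac12\sum_{Q\in S_j}\psi_Q$ and $f_j=f_{j-1}+\varphi_j$. Each $f_j$ is a density.

*Step 1: the choice of $t_j$.* For $t\in\mathcal T$ let $w$ be the largest number $2^{-l}$ with $w^{-k}\ge8t$. Thus $w^{-k}<2^{k+3}t$. Choose $t=t_j>t_{j-1}$ so large that $w=w_j<w_{j-1}$ and the second inequality in (15) holds.

Call a dyadic cube of side $w$ in $[0,1)^k$ *free* if it is disjoint from all cubes chosen earlier. On free cubes $f_{j-1}=1/2$. By (15), their number $M$ satisfies

$$4t\le w^{-k}/2\le M\le w^{-k}.$$

*Step 2: the choice of $S_j$.* Form a random family $S$ by selecting the free cubes independently with probability $\theta=10/m_t$. Note that $\theta\le1$ and $\theta M\ge40$. Then draw $t$ independent observations from the density $f_S=f_{j-1}+\frac12\sum_{Q\in S}\psi_Q$.

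Let $Y$ be the set of samples for which $\|\rho_t-f_{j-1}\|_1\le c_0/32$. Call a free cube $Q$ *exposed* if it contains no observation and $\rho_t(H_Q)\ge c_0w^k/4$. At most $t\le M/4$ cubes violate the first condition. Each cube violating the second contributes more than $c_0w^k/4$ to $\|\rho_t-f_{j-1}\|_1$, so on $Y$ there are at most $w^{-k}/8\le M/4$ of these. Hence on $Y$ at least $M/2$ cubes are exposed.

The likelihood of the sample does not depend on whether the cubes without observations are selected. Given the sample, those cubes are therefore still selected independently with probability $\theta$. So, given a sample in $Y$, the number of selected exposed cubes is binomial with mean at least $\theta M/2\ge20$. By Chebyshev's inequality it is at least $\theta M/4$ with conditional probability at least $4/5$. In that case

$$\rho_t(H(S))\ge\frac{\theta M}4\cdot\frac{c_0w^k}4\ge\frac{c_0\theta}{32}\ge\frac{c_0}{4m_t}.$$

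Chebyshev's inequality also gives $P(\#S>2\theta M)\le1/40$. Since $1/5+1/40<1/4$, there is a fixed family $S_j$ of at most $2\theta M$ free cubes such that, with $H_j=H(S_j)$, the event

$$\Omega_j:=Y^c\cup\{\rho_{t_j}(H_j)\ge c_0/(4m_{t_j})\}$$

has probability at least $3/4$ under $f_j$. This family satisfies (15).

*Step 3: the limit.* The function $\rho=f_0+\sum_j\varphi_j$ is a bounded density with compact support, and it vanishes on every $H_j$. By (15),

$$\|\rho-f_j\|_1\le\tfrac12\sum_{i>j}v_i\le\frac1{8t_j}.$$

The laws of $t_j$ observations under $\rho$ and $f_j$ are thus within $1/16$ in total variation, and $P(\Omega_j)\ge1/2$ under $\rho$. Since $\|\rho-f_{j-1}\|_1\to0$, (14) follows.

*Step 4: smoothness.* If $\inf_{\mathcal T}m_tt^{-sp/k}>0$, then $v_j\le Ct_j^{-sp/k}\le Cw_j^{sp}$. The function $\varphi_j$ is bounded by $1$, vanishes outside a set of volume $v_j$, and has derivatives of order $r$ bounded by $Cw_j^{-r}$. Therefore

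$$\|\Delta_h^r\varphi_j\|_p\le Cw_j^s\min\{1,(|h|/w_j)^r\}.$$

The $w_j$ are distinct powers of $2$ and $r>s$, so the sum of these bounds is at most $C|h|^s$. Hence $\rho\in\mathcal N_p^s$. $\square$

We now finish the proof of Theorem 4.2. Suppose that $\{n_t\}$ is admissible, with estimator $\{\rho_t\}$, and put $m_t=\min\{n_t,t\}$. For part c), take $\mathcal T=\mathbb N$. For part a), suppose that $n_t$ is not $o(t^{sp/k})$. Since $sp\le k$, there is then an infinite set $\mathcal T$ with $\inf_{\mathcal T}m_tt^{-sp/k}>0$.

In both cases the density $\rho$ of Lemma 5.3 belongs to the class considered. By Lemma 5.2, $\|\rho_t-\rho\|_1\to0$ in probability. So (14) gives, for large $j$,

$$P\big(\rho_{t_j}(H_j)\ge c_0/(4m_{t_j})\big)\ge1/3.\tag{16}$$

Consider the model with one action, $X=\{-1\}\cup[0,\infty)$, $c(x)=x^+$, and

$$F(-1,u)=\sum_jm_{t_j}\mathbf 1_{H_j}(u),\qquad F(x,u)=0\quad(x\ge0).$$

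Under $\rho$ the next state is almost surely $0$. The model is therefore $\rho$-regular with $W(x)=1+x^+$ and $\beta=1$, and $V^*(-1)=0$. On the event in (16), however,

$$V_{n_{t_j}}^{\rho_{t_j}}(-1)\ge\alpha(m_{t_j}-1)\rho_{t_j}(H_j)\ge\alpha c_0/8.$$

This contradicts admissibility. $\square$

### 5.4. Proof of Theorem 4.5

**Lemma 5.4.** For every density $\rho$ and every $\varepsilon>0$ there are a $\rho$-regular model and a state $x$ such that $V_\infty^\mu(x)=\infty$ for all densities $\mu$ with $\kappa(\mu,\rho)>1+\varepsilon$.

*Proof.* Let $\mathcal G$ be the countable set of functions $g=\frac12(1+y^{-1}\mathbf 1_Q)$, where $Q$ is a dyadic cube and $y\ge\rho(Q)$ is a positive rational. They satisfy $g\ge1/2$ and $\int g\rho\le1$. If $\kappa(\mu,\rho)>1+\varepsilon$, Lebesgue's differentiation theorem gives a cube with $\mu(Q)>(1+\varepsilon)\rho(Q)$. Hence some $g^*\in\mathcal G$ has $\int g^*\mu>1+\varepsilon/2$.

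Choose a sequence $g_0,g_1,\ldots$ in $\mathcal G$ that is constant on each block $j!\le i<(j+1)!$, $j\ge1$, and uses every element of $\mathcal G$ on infinitely many blocks. Take $\alpha=1/2$ and $\beta\in[1,2)$ with $\lambda:=\alpha\beta(1+\varepsilon/2)>1$. On $X=\{0,1,\ldots\}\times[0,\infty)$, with one action, let

$$F((i,z),u)=(i+1,\ \beta zg_i(u)),\qquad c(i,z)=z.$$

This model is $\rho$-regular with $W(i,z)=1+z$.

Start from $x=(0,1)$. Under $\mu$, the expected discounted cost of stage $N$ is $\prod_{i<N}\big(\alpha\beta\int g_i\mu\big)$, and each factor is at least $1/4$. If block $j$ uses $g^*$ and $N=(j+1)!$, the product is at least $(\lambda^j/4)^{j!}$. These numbers are unbounded, so $V_\infty^\mu(x)=\infty$. $\square$

*Equivalence of (i), (ii) and (iii).* Since $V^*$ is finite, (i) implies (ii). Lemma 5.4 shows that (ii) implies (iii). Finally, $\kappa(\mu,\rho)\le1+\varepsilon$ means that $D_\varepsilon(\mu,\rho)=0$, so (iii) implies (i) by Lemma 5.1. The estimator is the same in each implication, and the last one preserves almost sure convergence.

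*(iv) implies (iii) with almost sure convergence.* Apply (iv) with $\varepsilon=1/2,1/3,\ldots$. This gives a sequence of pairs $(\mathcal C_i,\varepsilon_i)$ satisfying (5), such that each $\rho\in\mathcal D$ lies in sets $\mathcal C_i$ with arbitrarily small $\varepsilon_i$.

Enumerate the dyadic cubes as $Q_1,Q_2,\ldots$, let $\hat P_t$ be the empirical measure, and let $\mathcal R_t$ be the set of densities $f$ with

$$|f(Q_j)-\hat P_t(Q_j)|\le t^{-1/3}\quad\text{for all } j\le t.$$

Define $\ell_{i,t}$ as $(1-\varepsilon_i)^{-1}$ times the essential infimum of the family of functions $\mathcal C_i\cap\mathcal R_t$, and as $+\infty$ if that family is empty. For fixed $t$ there are finitely many possible sets $\mathcal R_t$, so $\ell_{i,t}$ can be chosen jointly measurable.

Let $\tilde\rho_t$ be a kernel estimator that converges in $L_1$ almost surely for every density [6, Chapter 3]. Put

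$$f_{t,J}:=\min\{\tilde\rho_t,\ell_{1,t},\ldots,\ell_{J,t}\}.$$

Let $J_t$ be the largest $J\in\{0,\ldots,t\}$ with $\int f_{t,J}\ge1-1/(J+2)$, and let $\rho_t=f_{t,J_t}/\int f_{t,J_t}$.

Fix $\rho\in\mathcal D$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\rho\in\mathcal R_t$ for large $t$. Fix a sample path on which this holds and $\tilde\rho_t\to\rho$ in $L_1$. We claim that, for each $i$,

$$\int(\rho-\ell_{i,t})^+\to0.\tag{17}$$

Only the times with $\mathcal C_i\cap\mathcal R_t\ne\emptyset$ matter, and we may assume there are infinitely many. An essential infimum is the infimum of a countable subfamily. So, by monotone convergence, there are finite sets $\mathcal F_t\subset\mathcal C_i\cap\mathcal R_t$ with

$$\int(\rho-\ell_{i,t})^+\le\int\Big(\rho-\frac{\min\mathcal F_t}{1-\varepsilon_i}\Big)^++\frac1t.$$

List the members of these sets in order of increasing $t$. Along this list the mass of each dyadic cube $Q$ tends to $\rho(Q)$. Every open set is a countable disjoint union of dyadic cubes, so the list converges weakly to $\rho$. By (5), $\liminf_t\min\mathcal F_t\ge(1-\varepsilon_i)\rho$ a.e., and dominated convergence gives (17).

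It follows that $\int f_{t,J}\to1$ for each fixed $J$. Hence $J_t\to\infty$ and $\int f_{t,J_t}\to1$. If $\rho\in\mathcal C_i$, then for large $t$ we have $f_{t,J_t}\le\ell_{i,t}\le\rho/(1-\varepsilon_i)$ a.e. Since $\varepsilon_i$ can be taken arbitrarily small, $\kappa(\rho_t,\rho)\to1$.

*(iii) implies (iv) under the $L_q$ hypothesis.* Write $P_f$ for the law of the observations under a density $f$. Given $\varepsilon$, let $\mathcal C_m$ be the set of $f\in\mathcal D$ such that

$$\|f\|_{1+1/m}\le m,\qquad P_f\big(\kappa(\rho_t,f)\le1+\varepsilon\big)\ge3/4\quad\text{for all } t\ge m.$$

These sets cover $\mathcal D$. Let $f_j\in\mathcal C_m$ converge weakly to $\rho\in\mathcal D$, and fix $t\ge m$ and $\delta\in(0,1)$.

The densities $f_j^{\otimes t}$ are bounded in $L_{1+1/m}$ and converge weakly as measures to $\rho^{\otimes t}$. They therefore converge weakly in $L_{1+1/m}$ and, by tightness, their integrals over every Borel set converge. Let

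$$G_t:=\big\{u:P_\rho\big(\rho_t(u)\ge(1-\delta)\rho(u)\big)>1/2\big\}.$$

For $u\in G_t$ and all large $j$, we then have $P_{f_j}(\rho_t(u)\ge(1-\delta)\rho(u))>1/2$. By Fubini's theorem, for almost every $u$ and all $j$, we also have $P_{f_j}(\rho_t(u)\le(1+\varepsilon)f_j(u))\ge3/4$. The two events intersect, so

$$\liminf_jf_j\ge\frac{1-\delta}{1+\varepsilon}\,\rho\quad\text{a.e. on } G_t.$$

Moreover,

$$\rho(G_t^c)\le\frac2\delta E_\rho\int(\rho-\rho_t)^+\le\frac2\delta E_\rho\min\{1,\kappa(\rho_t,\rho)-1\}\to0.$$

Letting $t\to\infty$ and then $\delta\to0$, we get $\liminf_jf_j\ge\rho/(1+\varepsilon)\ge(1-\varepsilon)\rho$ a.e. This is (5). $\square$

### 5.5. Proof of Corollary 4.6

We verify (iv) for each class.

a) Consider the $2^k$ axis-parallel cubes of side $\delta$ having $u$ as a vertex. If one point is taken from each, their convex hull contains $u$. For a quasi-concave $f$, it follows that $f(u)$ is at least the smallest of the averages of $f$ on these cubes. The averages converge under weak convergence to a density $\rho$. Letting $\delta\to0$ gives $\liminf_jf_j(u)\ge\rho(u)$ at every Lebesgue point of $\rho$. So the whole class satisfies (5).

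b) By separability of $C([0,1]^k)$, the class is a countable union of sets $\mathcal C$ in which any two members satisfy $f\le e^\varepsilon f'$. If $f_j\in\mathcal C$ converge weakly to $\rho$, then $\rho\le e^\varepsilon f_j$ a.e. for every $j$. This implies (5). $\square$

## 6. EXAMPLE

We modify the storage system of [13] so that production cannot be stopped. The stock evolves on $X=[0,\infty)$ by

$$x_{i+1}=(x_i+a_i-\xi_i)^+,\qquad A(x)=[\theta,\ \theta+(\bar x-x)^+].$$

Here $\theta>0$ is a compulsory output, and extra output is allowed while the stock is below $\bar x>0$. The demand has a density $\rho$ that vanishes on $(-\infty,\theta)$. The discount factor is arbitrary, and $c$ is continuous with $e^{x^2}\le c(x,a)\le\bar ce^{x^2}$.

Let $W(x)=\exp(\max\{x,\bar x\}^2)$. The next state is almost surely at most $\max\{x,\bar x\}$, so Assumption 3.1(a) holds with $\beta=1$. Part (b) is clear. For bounded measurable $v$,

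$$\int v((x+a-u)^+)\rho(u)\,du=\int v(y^+)\rho(x+a-y)\,dy,$$

which is continuous in $a$ by continuity of translations in $L_1$. Taking $v=\min\{W,W(x)\}$ covers the case of $W$. Thus the model is $\rho$-regular.

Suppose that a density $\mu$ gives mass $m>0$ to $(-\infty,\theta-\delta]$ for some $\delta>0$. Under $\mu$ and any policy, $x_i\ge i\delta$ with probability at least $m^i$. Hence

$$V_\infty^\mu(x)\ge\sum_i(\alpha m)^ie^{i^2\delta^2}=\infty.\tag{18}$$

Now take $\rho(u)=(u-\theta)e^{-(u-\theta)}$ for $u\ge\theta$. The kernel estimator with uniform kernel on $[-1,1]$ and bandwidth $t^{-1/3}$ has expected $L_1$ error $O(t^{-1/3})$, so (2) permits $n_t=[t^\nu]$ with $\nu<1/9$. This estimator puts mass below $\theta$ unless no observation falls in $[\theta,\theta+t^{-1/3})$. That exception has probability at most $\exp(-t^{1/3}/(2e))$. By (18) and the Borel–Cantelli lemma, its untruncated value is almost surely infinite for all large $t$.

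On the other hand, $\rho$ is absolutely continuous with $\rho'\in L_2$. So $\rho\in\mathcal N_2^1$, and $sp=2>k=1$. By Theorem 4.3 b), the estimator (4) with $\tau_t=1/\log t$ satisfies $V_\infty^{\rho_t}(x)\to V^*(x)$ almost surely for all $x$. It needs no truncation and makes no use of $\theta$, $c$ or $W$.
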